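\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\Hi}{\mathbb H}
\newcommand{\U}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\ls}{\log^{*}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Top}{\operatorname{top}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title[Linear processes at the boundary of long range dependence]
{A log-star criterion for Hilbert space-valued linear processes at the boundary of long range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_k=\sum_{j\ge0}u_j\e_{k-j}$ be a linear process in a separable Hilbert space, with i.i.d.\ centred innovations of finite variance. We study the functional central limit theorem under operator normalization in the critical case where the variance of a normalized increment is bounded by a multiple of its length, possibly with a logarithmic factor. We prove that convergence of the finite-dimensional distributions implies functional convergence if the $\ls n$ largest contributions of single innovations have a negligible sum. Here $\ls$ is the inverse of the tower function, and no number of order $o(\ls n)$ suffices in general.

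For real processes we determine the innovation laws for which Donsker's theorem holds whenever $\sum u_jz^j$ converges uniformly on the unit circle. For the process started at time zero the necessary and sufficient condition is $P(|\e_0|>x)=O(1/(x^2\ls x))$. For the stationary process it is $P(|\e_0|>x)=O(1/(x^2\log^2x))$. In the first case finite variance alone suffices if $\sum u_j$ converges at the rate $(\ls n)^{-1/2}$, and this rate is optimal.
\end{abstract}
\maketitle

\section{Introduction}

This paper asks how much integrability the innovations of a linear process need for the functional central limit theorem to hold. Let $(\e_k)_{k\in\Z}$ be i.i.d.\ random variables in a separable Hilbert space $\Hi$, with $E\e_0=0$ and $E\|\e_0\|^2<\infty$. Let $u_j$, $j\ge 0$, be bounded operators on $\Hi$ with $\sum_jE\|u_j\e_0\|^2<\infty$. We consider the \emph{stationary} linear process and the linear process \emph{started at time zero},
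\[
X_k=\sum_{j=0}^{\infty}u_j\e_{k-j}
\qquad\text{and}\qquad
X_k^+=\sum_{j=0}^{k-1}u_j\e_{k-j}.
\]
Write $S_n=X_1+\dots+X_n$ and $\zeta_n(t)=S_{\lfloor nt\rfloor}+(nt-\lfloor nt\rfloor)X_{\lfloor nt\rfloor+1}$ for $t\in[0,1]$, and define $S_n^+$ and $\zeta_n^+$ in the same way from $X^+$. The sum $S_n^+$ equals $S_n-E(S_n\mid\e_j,\,j\le0)$ and is independent of $(\e_j)_{j\le 0}$. A limit theorem for $\zeta_n^+$ is therefore the same as a quenched limit theorem, with random centring, for the stationary process.

Second moments suffice in two well-understood situations. The first is $\sum\|u_j\|_{op}<\infty$; see \citet{Hannan} and \citet{RS10}. The second is long range dependence with Hurst index above $\frac12$, where Kolmogorov's tightness criterion applies to the variance. This goes back to \citet{Davydov}. Hilbert space versions with operator normalization were developed by \citet{RS11}, \citet{CR} and \citet{Dueker}.

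Our starting point is the theorem of \citet{Dueker} for $u_j=(j+1)^{-N}$ with a normal operator $N$. Like that of \citet{CR}, it contains an alternative: either the spectrum of $N$ stays away from the line $\operatorname{Re}z=1$, or a moment of order $p>2$ is assumed. When the spectrum reaches this line, the variance of a normalized increment is only bounded by a multiple of its length. This is the exponent at which Kolmogorov's criterion stops working.

The same gap is known for real processes with a Brownian limit. \citet{WuMin} and \citet{DMP} treat general coefficients under a moment of order $p>2$. An example of \citet{MP}, which builds on \citet{WW}, shows that $p=2$ is not always enough; see also \citet[Proposition 32]{MPU}. Second moments do suffice under additional conditions on the coefficients, such as those of \citet{Heyde} and \citet{PU}, and of \citet{CV} and \citet{CM} in the quenched setting.

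We locate the threshold between $p=2$ and $p>2$. It involves the inverse of the tower function,
\[
\ls x=\min\{i\ge1: T_i\ge x\},\qquad T_0=1,\quad T_{i+1}=2^{T_i}.
\]
Our first result holds in every separable Hilbert space, for arbitrary coefficients and normalizing operators that satisfy the critical variance bound. It says that finite-dimensional convergence implies functional convergence if the $\ls n$ largest contributions of single innovations have a negligible sum. The order $\ls n$ cannot be lowered.

For real processes this leads to exact conditions on the innovations. Consider all coefficient sequences for which $\sum u_jz^j$ converges uniformly on the unit circle. Donsker's theorem holds for all the corresponding started processes if and only if
\[
\sup_{x\ge2}\;x^2\,\ls(x)\,P(|\e_0|>x)<\infty .
\]
Thus finite variance is not enough, although an additional iterated logarithm of any depth is. For the stationary processes $\ls x$ has to be replaced by $\log^2x$. As far as we know, these thresholds are new.

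The function $\ls$ appears for the following reason. The response of the partial sums to one innovation is a multiple of a translate of the sequence $u_0+\dots+u_m$. A linear bound on the variance allows this sequence about one peak of a given height for each dyadic width. A peak of relative width $2^{-l}$ is likely to be met by a peak of a second innovation only if about $2^l$ peaks are available, and these use up all widths down to about $2^{-2^l}$. Peaks of different innovations can therefore pile up, but after about $\ls n$ steps their width falls below $1/n$.

The positive results are proved by chaining with truncation, a method due to \citet{Ossiander} and \citet{AGOZ}. Their theorems assume a bound on the local oscillations of the summands. The new step is to do without such a bound, by counting the summands that can be irregular at the same point. The negative results use narrow peaks on many scales, in the tradition of the counterexamples to the central limit theorem in $C[0,1]$ of \citet{Dudley} and \citet{Hahn}. A related phenomenon is the unboundedness of certain stochastic convolutions with continuous kernels, found by \citet{KMR}.

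Section \ref{sec:main} states the main results. In Section \ref{sec:appl} we return to normal memory operators. Section \ref{sec:prelim} contains the tools: a tightness criterion for general sums of independent processes, an estimate for the largest innovations and the construction of the counterexamples. The main results are deduced from them in Section \ref{sec:proofs}, and the tools are proved in the appendix.

\section{Main results}\label{sec:main}

We first fix some notation. Put $b_m=u_0+\dots+u_m$ for $m\ge0$ and $b_m=0$ for $m<0$. Let $A_n$ be bounded operators on $\Hi$. The normalized response to the innovation $\e_j$ is
\begin{equation}\label{eq:response}
Z_{nj}(m)=A_n(b_{m-j}-b_{-j})\e_j,\qquad 0\le m\le n .
\end{equation}
With $\N=\{1,2,\dots\}$ we have $A_nS_m=\sum_{j\in\Z}Z_{nj}(m)$ and $A_nS_m^+=\sum_{j\in\N}Z_{nj}(m)$. For a function $f$ on a finite set $I$ let $\osc_If=\max_{m,m'\in I}\|f(m)-f(m')\|$. The size of a response is
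\[
M_{nj}=\osc_{\{0,\dots,n\}}Z_{nj}.
\]
For nonnegative numbers $a_j$ we write $\Top_k(a_j:j\in J)$ for the sum of the $k$ largest ones, that is, the supremum of their sums over at most $k$ distinct indices.

The critical variance bound is the following. There are $K<\infty$ and $\gamma\ge0$ such that
\begin{equation}\label{eq:V}
E\|A_nS_m\|^2\le K\varphi(m/n)\quad\text{for }1\le m\le n,
\qquad \varphi(x)=x\log^{\gamma}(e/x).
\end{equation}
It always refers to the stationary sums. For example, it holds for a real process with $ES_n^2\asymp n\log^{a}(en)$ for some $a\in\R$, if $A_n=(ES_n^2)^{-1/2}$.

\begin{theorem}\label{thm:criterion}
Assume \eqref{eq:V}. Let either $Y_n=A_n\zeta_n$ and $J=\Z$, or $Y_n=A_n\zeta_n^+$ and $J=\N$. Suppose that the finite-dimensional distributions of $Y_n$ converge and that
\begin{equation}\label{eq:top}
\Top_{\ls n}(M_{nj}:j\in J)\longrightarrow0\quad\text{in probability.}
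\end{equation}
Then $Y_n$ converges in distribution in $C([0,1],\Hi)$.
\end{theorem}

For the started process, \eqref{eq:top} can be checked from the tail of the innovations.

\begin{corollary}\label{cor:tail}
Assume \eqref{eq:V}, and suppose that
\[
\sup_{n}\max_{m\le n}\sqrt n\,\|A_nb_m\|_{op}<\infty
\quad\text{and}\quad
P(\|\e_0\|>x)=o\Big(\frac1{x^2\ls x}\Big).
\]
If the finite-dimensional distributions of $A_n\zeta_n^+$ converge, then $A_n\zeta_n^+$ converges in distribution in $C([0,1],\Hi)$.
\end{corollary}

If the series of coefficients converges, its rate of convergence can take the place of the tail condition. Let $W$ be the $\Hi$-valued Brownian motion for which $W(1)$ has the same covariance as $\e_0$. Here a complex Hilbert space is regarded as a real one.

\begin{theorem}\label{thm:donsker}
Suppose that $E\|S_n\|^2=O(n)$ and that $b_m\to b$ in operator norm. Assume one of the following conditions:
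\begin{itemize}
\item[(a)] $P(\|\e_0\|>x)=O\big(1/(x^2\ls x)\big)$;
\item[(b)] $\|b_m-b\|_{op}=O\big((\ls m)^{-1/2}\big)$.
\end{itemize}
Then $n^{-1/2}\zeta_n^+\overset{D}{\longrightarrow}bW$ in $C([0,1],\Hi)$.
\end{theorem}

We turn to necessary conditions, for which we take $\Hi=\R$. Let $\U$ be the class of real sequences $u=(u_j)_{j\ge 0}$ for which the series
\[
\Phi(z)=\sum_{j\ge0}u_jz^j
\]
converges uniformly on $|z|=1$. It contains the absolutely summable sequences. For $u\in\U$ the stationary process has a continuous spectral density, $b_m\to b=\Phi(1)$, and
\begin{equation}\label{eq:parseval}
ES_n^2=\frac{E\e_0^2}{2\pi}\int_{-\pi}^{\pi}|\Phi(e^{i\theta})|^2\Big|\sum_{k=1}^ne^{ik\theta}\Big|^2d\theta
\le n\,E\e_0^2\,\sup_{|z|=1}|\Phi(z)|^2 .
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\e_0$ be real and centred, with finite variance.
\begin{itemize}
\item[(i)] The convergence $n^{-1/2}\zeta_n^+\overset{D}{\longrightarrow}bW$ in $C[0,1]$ holds for every $u\in\U$ if and only if
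\[
\sup_{x\ge2}\;x^2\,\ls(x)\,P(|\e_0|>x)<\infty .
\]
\item[(ii)] The convergence $n^{-1/2}\zeta_n\overset{D}{\longrightarrow}bW$ in $C[0,1]$ holds for every $u\in\U$ if and only if
\[
\sup_{x\ge2}\;x^2\,\log^2(x)\,P(|\e_0|>x)<\infty .
\]
\end{itemize}
In either case, if the supremum is infinite, then tightness fails for some $u\in\U$ with $b=1$.
\end{theorem}

The counterexample in (i) can be chosen with $|\Phi-1|\le\frac12$ on the circle, so that its spectral density is strictly positive. Nevertheless $n^{-1/2}\max_{m\le n}|S_m^+|$ tends to infinity in probability along a subsequence.

The last theorem shows that the number $\ls n$ in Theorem \ref{thm:criterion} and the rate in Theorem \ref{thm:donsker}(b) are of the right order.

\begin{theorem}\label{thm:optimal}\
\begin{itemize}
\item[(i)] Let $k_n$ be positive integers with $k_n=o(\ls n)$. Theorem \ref{thm:criterion} becomes false if $\ls n$ is replaced by $k_n$, even for $\gamma=0$. For the started process there is a counterexample with $\Hi=\R$, $u\in\U$ and $A_n=n^{-1/2}$. For the stationary process there is one with $\Hi=\ell^2$ and operators $A_n$ of rank one.
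\item[(ii)] Let $\rho$ be a positive nonincreasing sequence for which $\rho(m)^2\ls m$ is unbounded. Then there are $u\in\U$ with $|b_m-b|\le\rho(m)$ for all $m\ge 1$, and real centred innovations of finite variance, such that $n^{-1/2}\zeta_n^+$ is not tight.
\end{itemize}
\end{theorem}

\section{Application: Normal memory operators}\label{sec:appl}

Let $\Hi$ be complex, let $N$ be a bounded normal operator, and put $u_j=(j+1)^{-N}$ and $H=\frac32I-N$. By the spectral theorem there is a unitary $U:\Hi\to L_2(\mu,\C)$ that transforms $N$ into multiplication by a bounded function $d$. Write $h=\operatorname{Re}d$ and $\sigma_U^2=E|U\e_0|^2$. \citet{Dueker} proves the central limit theorem for $n^{-H}S_n$ under the conditions
\begin{equation}\label{eq:dueker}
\frac12<h<1,\qquad
\int\frac{\sigma_U^2}{(1-h)^2}\,d\mu<\infty,\qquad
\int\frac{\sigma_U^2}{(1-h)(2h-1)}\,d\mu<\infty ,
\end{equation}
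and constructs under the same conditions a Gaussian operator self-similar process $G$. Her functional limit theorem states that $n^{-H}\zeta_n$ converges to $G$ if, in addition, either $\operatorname{ess\,sup}h<1$ or $E\|(1-h)^{-1}U\e_0\|^p<\infty$ for some $p>2$.

Power-law coefficients are too regular to produce the peaks described in the introduction. The simplest case of our criterion then shows that the additional assumption can be omitted.

\begin{corollary}\label{cor:normal}
Under \eqref{eq:dueker} alone, $n^{-H}\zeta_n\overset{D}{\longrightarrow}G$ in $C([0,1],\Hi)$.
\end{corollary}

\section{Preliminary results}\label{sec:prelim}

The first proposition does not use the linear structure. By an interval we mean a set $I$ of consecutive integers, and $|I|$ is its cardinality.

\begin{proposition}\label{prop:tight}
For each $n$ let $(Z_{nj},R_{nj})$, $j\in J$, be a countable family of independent pairs. Here $Z_{nj}=(Z_{nj}(m))_{0\le m\le n}$ is a centred $\Hi$-valued process with $Z_{nj}(0)=0$, and $R_{nj}$ is a nonnegative random variable. Put $M_{nj}=\osc_{\{0,\dots,n\}}Z_{nj}$. Suppose that there are $K<\infty$ and $\gamma\ge0$ such that, for all large $n$,
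\begin{itemize}
\item[(A)] for $0\le m<m'\le n$,
\[
\sum_jE\|Z_{nj}(m')-Z_{nj}(m)\|^2\le K\varphi\Big(\frac{m'-m}n\Big);
\]
\item[(B)] for all $y\ge n^{-1/8}$ and all intervals $I\subset\{0,\dots,n\}$ with $|I|\ge\sqrt n$,
\[
\sum_jP(\osc_IZ_{nj}>R_{nj}+y)\le\frac{K|I|}{ny^2}.
\]
\end{itemize}
Suppose also that
\begin{itemize}
\item[(C)] $\sup_jM_{nj}+\Top_{\ls n}(R_{nj}:j\in J)\to0$ in probability.
\end{itemize}
Then $Z_n=\sum_jZ_{nj}$ satisfies, for every $\lambda>0$,
\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\limsup_{n\to\infty}
P\Big(\max_{|m-m'|\le\delta n}\|Z_n(m)-Z_n(m')\|>\lambda\Big)=0 .
\end{equation}
\end{proposition}

If the finite-dimensional distributions of the polygonal interpolation of $Z_n$ converge, then \eqref{eq:equi} gives its convergence in $C([0,1],\Hi)$; see \citet[Theorem 16.5]{Kallenberg}. For $R_{nj}=0$, condition (B) is a local condition of the kind used by \citet{AGOZ}. For $R_{nj}=M_{nj}$ it holds trivially.

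To verify (C) we use the quantity
\[
\eta_n=\sup_{y\ge n^{1/4}}y^2P(\|\e_0\|>y),
\]
which tends to zero because $E\|\e_0\|^2<\infty$.

\begin{lemma}\label{lem:top}
For all $k,n\ge1$,
\[
E\Top_k(\|\e_j\|:1\le j\le n)\le kn^{1/4}+3\sqrt{nk\eta_n}.
\]
\end{lemma}

The counterexamples for the started process all come from the next proposition.

\begin{proposition}\label{prop:peaks}
Let $\e_0$ be real and centred, with finite variance. Let $\ell_s\to\infty$ be powers of two, and let $x_s,\alpha_s>0$ satisfy
\begin{equation}\label{eq:peakhyp}
1\le\ell_sP(\e_0\ge x_s)\le2,\qquad \alpha_s\to0,\qquad
\frac{\alpha_s^2x_s^2\ls\ell_s}{\ell_s}\to\infty .
\end{equation}
Put $k_s=\lfloor\frac12\ls\ell_s\rfloor$ and $n_s=3(k_s+1)\ell_s$. After passing to a subsequence, indexed by $s\ge1$ and with $n_0=0$, there is $u\in\U$ such that
\begin{itemize}
\item[(a)] $b_0=b=1$ and $|\Phi-1|\le\frac12$ on the unit circle;
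\item[(b)] $0\le b_m-1\le\alpha_s$ for $n_{s-1}<m\le n_s$;
\item[(c)] $n_s^{-1/2}\max_{m\le n_s}S_m^+\to\infty$ in probability.
\end{itemize}
\end{proposition}

These three results are proved in the appendix.

\section{Proofs of the main results}\label{sec:proofs}

We repeatedly use that $\ls(cx^a)=\ls x+O(1)$ as $x\to\infty$, for fixed $a,c>0$.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The responses \eqref{eq:response} are independent and centred. By orthogonality and stationarity,
\begin{equation}\label{eq:AfromV}
\sum_{j\in J}E\|Z_{nj}(m')-Z_{nj}(m)\|^2\le E\|A_n(S_{m'}-S_m)\|^2=E\|A_nS_{m'-m}\|^2 .
\end{equation}
Hence \eqref{eq:V} gives condition (A) of Proposition \ref{prop:tight}. With $R_{nj}=M_{nj}$ the sum in (B) is zero, and (C) follows from \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
We have $M_{nj}\le Cn^{-1/2}\|\e_j\|$ for $1\le j\le n$, and $M_{nj}=0$ for $j>n$. The tail condition gives $\eta_n\ls n\to0$. So \eqref{eq:top} follows from Lemma \ref{lem:top} with $k=\ls n$.
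\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:donsker}]
Since $b_m\to b$,
\begin{equation}\label{eq:fdd}
E\Big\|S_m^+-b\sum_{j=1}^m\e_j\Big\|^2\le E\|\e_0\|^2\sum_{i=0}^{m-1}\|b_i-b\|_{op}^2=o(m).
\end{equation}
By the central limit theorem in Hilbert space, the finite-dimensional distributions of $n^{-1/2}\zeta_n^+$ converge to those of $bW$. This step uses neither (a) nor (b).

Put $B=\sup_m\|b_m\|_{op}$ and $\rho_n=\sup_{m\ge\sqrt n}\|b_m-b\|_{op}$. We apply Proposition \ref{prop:tight} to
\[
Z_{nj}(m)=n^{-1/2}b_{m-j}\e_j,\qquad R_{nj}=2\rho_nn^{-1/2}\|\e_j\|,\qquad 1\le j\le n .
\]
Condition (A) holds with $\gamma=0$ by \eqref{eq:AfromV}.

Let $I$ be an interval with $|I|\ge\sqrt n$. If $I$ does not meet $[j,j+\sqrt n)$, then the lags $m-j$, $m\in I$, are either all negative or all at least $\sqrt n$. In both cases $\osc_IZ_{nj}\le R_{nj}$. There are at most $2|I|$ other indices $j$. For each of them, $M_{nj}\le2Bn^{-1/2}\|\e_j\|$ gives
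\[
P(\osc_IZ_{nj}>y)\le\frac{4B^2E\|\e_0\|^2}{ny^2}.
\]
This proves (B).

Finite variance implies $n^{-1/2}\max_{j\le n}\|\e_j\|\to0$ in probability, and hence $\sup_jM_{nj}\to0$. By Lemma \ref{lem:top},
\[
E\Top_{\ls n}(R_{nj}:1\le j\le n)\le2\rho_nn^{-1/4}\ls n+6\,(\rho_n^2\,\eta_n\ls n)^{1/2}.
\]
Both $\rho_n$ and $\eta_n$ tend to zero. Under (a) the sequence $\eta_n\ls n$ is bounded, and under (b) the sequence $\rho_n^2\ls n$ is bounded. In either case (C) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
Sufficiency follows from \eqref{eq:parseval} and Theorem \ref{thm:donsker}(a).

Suppose that the supremum is infinite. Replacing $\e$ by $-\e$ if necessary, we find $x_s\to\infty$ such that $q_s=P(\e_0\ge x_s)$ is positive and $x_s^2q_s\ls x_s\to\infty$. Let $\ell_s$ be the power of two with $1\le\ell_sq_s<2$. By Chebyshev's inequality $\ell_s\ge x_s$ for large $s$, so
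\[
\vartheta_s:=\frac{x_s^2\ls\ell_s}{\ell_s}\ge\frac12x_s^2q_s\ls x_s\longrightarrow\infty .
\]
Proposition \ref{prop:peaks} applies with $\alpha_s=\vartheta_s^{-1/4}$, and its conclusion (c) excludes tightness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
\emph{Sufficiency.} Subtracting $b$ from $u_0$ and using Donsker's theorem for the innovations, we may assume that $b=0$. Put $V_m^2=\sum_{j\in\Z}(b_{m-j}-b_{-j})^2$. Since $\Phi$ is continuous and $\Phi(1)=0$, the identity in \eqref{eq:parseval} and Fej\'er's theorem give $V_m^2=o(m)$. Hence the finite-dimensional distributions of $n^{-1/2}\zeta_n$ converge to zero, and
\[
\tau_n:=\sum_{i\ge0:\,2^i\le n}2^{-i/2}V_{2^i}=o(\log n).
\]

Let $I\subset\{0,\dots,n\}$ be an interval with left endpoint $a$, and let $p$ be minimal with $|I|\le2^p$. Write $o_j(I)$ for the oscillation of $m\mapsto b_{m-j}$ on $I$. As in the Rademacher--Menshov inequality, the binary expansion of $m-a$ yields
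\[
o_j(I)\le2\sum_{i=0}^{p-1}\Big(\sum_{\nu=0}^{2^{p-i}-1}
\big(b_{a+(\nu+1)2^i-j}-b_{a+\nu2^i-j}\big)^2\Big)^{1/2}.
\]
By Minkowski's inequality,
\[
\sum_{j\in\Z}o_j(I)^2\le4\Big(\sum_{i=0}^{p-1}2^{(p-i)/2}V_{2^i}\Big)^2\le8|I|\tau_n^2 .
\]
The numbers $o_j(I)$ are bounded by $2\sup_m|b_m|$. So for large $n$ and all $y\ge n^{-1/8}$ we have $y\sqrt n\ge n^{1/4}o_j(I)$, and therefore
\[
\sum_{j\in\Z}P\big(n^{-1/2}o_j(I)|\e_j|>y\big)
\le\frac{\eta_n}{ny^2}\sum_{j\in\Z}o_j(I)^2\le8\eta_n\tau_n^2\,\frac{|I|}{ny^2}.
\]
The tail condition gives $\eta_n=O(\log^{-2}n)$, so $\eta_n\tau_n^2\to0$. This proves (B) with $R_{nj}=0$, and the choice $I=\{0,\dots,n\}$ proves (C). Condition (A) follows from \eqref{eq:parseval} and \eqref{eq:AfromV}. Proposition \ref{prop:tight} now gives $n^{-1/2}\zeta_n\to0$ in $C[0,1]$.

\emph{Necessity.} Suppose that the supremum is infinite. Let $\e'$ be an independent copy of $\e$. Tightness for $\e$ implies tightness for $\e-\e'$, and $P(|\e_0-\e_0'|>x/2)\ge\frac12P(|\e_0|>x)$ for large $x$. We may therefore assume that $\e_0$ is symmetric.

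Choose $x_s\to\infty$ such that $\vartheta_s=x_s^2\log^2(x_s)P(|\e_0|>x_s)$ tends to infinity and the numbers $\alpha_s=\vartheta_s^{-1/4}$ are summable. Put
\[
n_s=\lceil\alpha_s^2x_s^2\rceil,\qquad w_s=\lfloor x_s\rfloor,\qquad p_s=\lceil\log w_s\rceil .
\]
Since $\vartheta_s\le E\e_0^2\log^2x_s$, we have $w_s/n_s\to0$. Discarding finitely many terms, we assume $3\le w_s<n_s/2$.

We use two classical families of polynomials. The Fej\'er polynomials
\[
F_w(z)=\sum_{i=1}^w\frac{z^{w-i}-z^{w+i}}{i}
\]
are bounded on the unit circle, uniformly in $w$. The Rudin--Shapiro signs $r_\nu=\pm1$ satisfy $|\sum_{\nu=0}^{k-1}r_\nu z^\nu|\le5\sqrt k$ for all $k\ge1$ and $|z|=1$ \citep{Rudin}. Define $\Phi=1+\sum_s\Phi_s$, where
\[
\Phi_s(z)=\frac{\alpha_s}{p_s}\,z^{a_s}\sum_{\nu=0}^{p_s^2-1}r_\nu z^{\nu n_s}F_{w_s}(z),
\]
$a_1=1$, and $a_{s+1}$ exceeds the degree of $\Phi_s$. The copies of $F_{w_s}$ involve disjoint ranges of exponents, and the absolute values of the coefficients of $F_{w_s}$ add up to at most $4p_s$. A partial sum of $\Phi_s$ consists of at most $p_s^2$ complete copies and one incomplete copy. It is thus bounded by $C\alpha_s$ on the circle. Hence $u\in\U$, and $b=1$.

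Fix $s$ and drop it from the notation. For $0\le\nu<p^2$ let $t_\nu=a+\nu n-1$. Then
\[
|b_{t_\nu+w}-b_{t_\nu}|=\frac\alpha p\sum_{i=1}^w\frac1i\ge\frac\alpha2 .
\]
Consider the indices $j\in\Z$ with $0\le t_\nu+j<n/2$ for some $\nu$. There are at least $p^2n/2$ of them, and $p^2nP(|\e_0|>x)\ge c\,\vartheta^{1/2}\to\infty$. So, with probability tending to one, one of them has $|\e_j|>x$. For this $j$ and $m=t_\nu+j$, the response \eqref{eq:response} with $A_n=n^{-1/2}$ satisfies
\[
|Z_{nj}(m+w)-Z_{nj}(m)|\ge\frac{\alpha x}{2\sqrt n}>\frac14
\]
when $s$ is large.

L\'evy's inequality states that $P(\sup_j\|\xi_j\|>t)\le2P(\|\sum_j\xi_j\|>t)$ for a convergent series of independent symmetric random vectors \citep[Proposition 2.3]{LT}. We apply it to the $Z_{nj}$ and the seminorm $\max_{m\le n-w}|f(m+w)-f(m)|$, and obtain
\[
\liminf_{s\to\infty}P\Big(n_s^{-1/2}\max_{m\le n_s-w_s}|S_{m+w_s}-S_m|>\frac14\Big)\ge\frac12 .
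\]
As $w_s/n_s\to0$, the sequence $n^{-1/2}\zeta_n$ is not tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(i)]
\emph{The started process.} Choose $2\le x_1<x_2<\dots$ increasing so fast that
\begin{itemize}
\item the numbers $t_s=s/\ls x_s$ are decreasing and summable;
\item the numbers $p_s=t_s/x_s^2$ satisfy $p_1\le\frac14$ and $p_{s+1}\le p_s/2$;
\item $k_n\le s^{-2}\ls n$ for all $n\ge x_s$.
\end{itemize}
Let $\e_0$ take each of the values $\pm x_s$ with probability $p_s$, and the value $0$ otherwise. It is centred and has variance $2\sum t_s<\infty$.

For $x_s\le y<x_{s+1}$ we have $y^2P(|\e_0|>y)\le4t_{s+1}$. If $x_s\le n^{1/4}<x_{s+1}$, it follows that
\[
k_n\eta_n\le\frac{\ls n}{s^2}\cdot\frac{4(s+1)}{\ls(n^{1/4})}=O(1/s).
\]
By Lemma \ref{lem:top},
\begin{equation}\label{eq:fewer}
n^{-1/2}\Top_{k_n}(|\e_j|:1\le j\le n)\longrightarrow0\quad\text{in probability.}
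\end{equation}
On the other hand, $x^2\ls(x)P(|\e_0|>x)$ tends to infinity along $x=x_s/2$. As in the proof of Theorem \ref{thm:exact}(i), Proposition \ref{prop:peaks} provides $u\in\U$ and a sequence $n_s$ for which its conclusions (a)--(c) hold. In particular $n^{-1/2}\zeta_n^+$ is not tight. But \eqref{eq:V} holds with $\gamma=0$ by \eqref{eq:parseval}, and the finite-dimensional distributions converge by \eqref{eq:fdd}. Since $b_m$ is bounded, \eqref{eq:fewer} gives \eqref{eq:top} with $k_n$ in place of $\ls n$.

\emph{The stationary process.} Keep $\e$, $u$ and $n_s$. Put $X_k^{(0)}=\e_k$ and $X_k^{(s)}=\sum_{j=0}^{n_s}u_j\e_{k-j}$ for $s\ge1$, and let $S_m^{(s)}$ be the corresponding partial sums. With the standard basis $(e_s)_{s\ge0}$ of $\ell^2$, the sequence $\sum_s2^{-s}X_k^{(s)}e_s$ is a linear process in $\ell^2$ with innovations $\e_ke_0$. Let $s(n)=s$ if $n=n_s$, and $s(n)=0$ for all other $n$. Define
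\[
A_nx=n^{-1/2}\,2^{s(n)}\langle x,e_{s(n)}\rangle\,e_0 .
\]
The normalized partial sums are then $n^{-1/2}S_m^{(s(n))}e_0$.

The partial sums of $\Phi$ converge uniformly and $\Phi(1)=1$. By \eqref{eq:parseval} and Fej\'er's theorem, \eqref{eq:V} holds with $\gamma=0$, and
\[
\max_{m\le n}E\Big(S_m^{(s(n))}-\sum_{j=1}^m\e_j\Big)^2=o(n).
\]
So the finite-dimensional distributions converge to those of $We_0$. We have $M_{nj}\le Cn^{-1/2}|\e_j|$, and $M_{nj}=0$ unless $-n<j\le n$. Thus \eqref{eq:fewer} again gives \eqref{eq:top} with $k_n$ in place of $\ls n$.

Finally, for $m\le n_s$ the difference $S_m^{(s)}-S_m^+$ depends only on $(\e_j)_{j\le0}$ and has variance at most $Cn_s$. The first time at which $S_m^+$, $m\le n_s$, attains its maximum is independent of these differences. Evaluating at this time shows that $n_s^{-1/2}\max_{m\le n_s}S_m^{(s)}\to\infty$ in probability, so tightness fails.
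\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(ii)]
Choose $m_s\to\infty$ with $\rho(m_s)^2\ls m_s\to\infty$. Let $\ell_s$ be the largest power of two not exceeding $\sqrt{m_s}$, and put
\[
\alpha_s=\min\{\rho(m_s),(\ls m_s)^{-1/4}\},\qquad
\vartheta_s=\alpha_s^2\ls\ell_s,\qquad x_s=\ell_s^{1/2}\vartheta_s^{-1/4}.
\]
Then $\alpha_s\to0$, $\vartheta_s\to\infty$ and $x_s\to\infty$. Pass to a subsequence along which $\ell_s\ge4$ and $x_s$ are strictly increasing, $\sum\vartheta_s^{-1/2}<\infty$, and the numbers $n_s$ of Proposition \ref{prop:peaks} satisfy $n_s\le m_s$.

Let $\e_0$ take each of the values $\pm x_s$ with probability $1/\ell_s$, and the value $0$ otherwise. This is possible because $\ell_{s+1}\ge2\ell_s$. Its variance is $2\sum\vartheta_s^{-1/2}<\infty$. We have $1\le\ell_sP(\e_0\ge x_s)\le2$, and the last expression in \eqref{eq:peakhyp} equals $\vartheta_s^{1/2}$. Proposition \ref{prop:peaks} yields $u\in\U$ for which $n^{-1/2}\zeta_n^+$ is not tight. For $n_{s-1}<m\le n_s$ it satisfies $|b_m-b|\le\alpha_s\le\rho(m_s)\le\rho(m)$.
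\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
We identify $\Hi$ with $L_2(\mu,\C)$ by means of $U$ and take $A_n=n^{-H}$. For $m\ge1$ put
\[
g_{mj}=\sum_{1\le k\le m,\ k\ge j}(k-j+1)^{-h}.
\]
Then $g_{mj}\le m^{1-h}/(1-h)$ for all $j$, $g_{mj}=0$ for $j>m$, and $g_{mj}\le m(1+|j|)^{-h}$ for $j\le0$. Consequently, for every integer $T\ge1$,
\begin{equation}\label{eq:g}
\sum_{j\le-Tm}g_{mj}^2\le\frac{T^{1-2h}m^{3-2h}}{2h-1},
\qquad
\sum_{j\in\Z}g_{mj}^2\le m^{3-2h}\psi ,
\end{equation}
where $\psi=2(1-h)^{-2}+(2h-1)^{-1}$. By \eqref{eq:dueker}, the function $\psi\sigma_U^2$ is integrable.

Let $I=\{a,\dots,a+m\}\subset\{0,\dots,n\}$. The triangle inequality, applied pointwise on the measure space, gives
\[
(\osc_IZ_{nj})^2\le\int n^{2h-3}g_{m,j-a}^2|\e_j|^2\,d\mu .
\]
Since $3-2h\ge1$, it follows that
\begin{equation}\label{eq:oscnormal}
\sum_{j\in\Z}E(\osc_IZ_{nj})^2\le\frac mn\int\psi\,\sigma_U^2\,d\mu .
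\end{equation}
This proves (A), and also (B) with $R_{nj}=0$.

Next, $M_{nj}\le n^{-1/2}\|(1-h)^{-1}\e_j\|$, and the last norm is square integrable. Hence $\max_{-Tn<j\le n}M_{nj}\to0$ in probability for each fixed $T$. By \eqref{eq:g},
\[
\sum_{j\le-Tn}EM_{nj}^2\le\int\frac{T^{1-2h}}{2h-1}\,\sigma_U^2\,d\mu ,
\]
which tends to zero as $T\to\infty$. This proves (C), so \eqref{eq:equi} holds.

It remains to identify the finite-dimensional limits. Let $P_\delta$ be multiplication by the indicator of $\{h\le1-\delta\}$. The functional limit theorem of \citet{Dueker}, quoted in Section \ref{sec:appl}, applies on the range of $P_\delta$ and gives $P_\delta n^{-H}\zeta_n\overset{D}{\longrightarrow}P_\delta G$. Applying \eqref{eq:oscnormal} to the innovations $(I-P_\delta)\e_j$, we get
\[
\sup_{n,t}E\|(I-P_\delta)n^{-H}\zeta_n(t)\|^2\le\int_{\{h>1-\delta\}}\psi\,\sigma_U^2\,d\mu .
\]
As $\delta\to0$, the right side tends to zero and $P_\delta G(t)\to G(t)$. Hence the finite-dimensional distributions of $n^{-H}\zeta_n$ converge to those of $G$.
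\end{proof}

\appendix
\section{Proofs of the preliminary results}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
We regard $\Hi$ as a real Hilbert space and drop the index $n$. The letter $C$ denotes constants that depend only on $K$ and $\gamma$. By (A), the series $Z(m)=\sum_jZ_j(m)$ converges in mean square, and almost surely along a fixed enumeration of $J$.

Put $\beta=3\gamma+8$ and $\kappa=1/(2\beta+2)$. Fix an integer $r\ge2$ so large that
\begin{equation}\label{eq:r}
\kappa l\ge4,\qquad2^{\kappa l}\ge2l,\qquad\frac\kappa2\,2^{\kappa l}\ge2^{\kappa l/2}
\qquad\text{for all }l\ge r .
\end{equation}
Let $L$ be the integer with $n<2^L\le2n$. We take $n$ so large that (A) and (B) hold, $L>2r$ and $L^{-2}\ge n^{-1/8}$. Set $Z_j(m)=Z_j(n)$ for $n<m<2^L$.

For $0\le l\le L$, cut $\{0,\dots,2^L-1\}$ into $2^l$ intervals of equal length, called the intervals of level $l$. If $I$ has level $l>r$, let $I^-$ be the interval of level $l-1$ that contains it. If $I$ has level $r$, let $I^-$ be its left neighbour of level $r$, or $I$ itself if there is none. Define
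\[
\Delta_j(I)=Z_j(\min I)-Z_j(\min I^-).
\]
For $I$ of level $l\ge r$, the two arguments differ by at most $2^{L-l}\le2^{1-l}n$. Since $\varphi(x)\le C\varphi(x')$ for $0<x\le x'\le1$, condition (A) gives
\begin{equation}\label{eq:vl}
\sum_jE\|\Delta_j(I)\|^2\le v_l:=C2^{-l}l^\gamma .
\end{equation}

\emph{Step 1: Small increments.} For $I$ of level $l\ge r$ put $y_l=l^{-4-\gamma}$ and
\[
\Delta_j'(I)=\Delta_j(I)\mathbf 1\{\|\Delta_j(I)\|\le y_l\},\qquad D(I)=\sum_j\Delta_j'(I).
\]
By \eqref{eq:vl} the truncation almost surely changes only finitely many terms, so the series converges. As the $\Delta_j(I)$ are centred, $\sum_j\|E\Delta_j'(I)\|\le v_l/y_l$.

The variables $\xi_j=\Delta_j'(I)-E\Delta_j'(I)$ are independent, centred and bounded by $2y_l$, and $\sum_jE\|\xi_j\|^2\le v_l$. Expanding the fourth power gives
\[
E\Big\|\sum_j\xi_j\Big\|^4\le3\Big(\sum_jE\|\xi_j\|^2\Big)^2+\sum_jE\|\xi_j\|^4\le3v_l^2+4y_l^2v_l .
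\]
There are $2^l$ intervals of level $l$, so
\[
E\max_{I\text{ of level }l}\|D(I)\|\le\frac{v_l}{y_l}+\big(2^l(3v_l^2+4y_l^2v_l)\big)^{1/4}\le Cl^{-2}.
\]
Consequently
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{l=r}^L\max_{I\text{ of level }l}\|D(I)\|
\qquad\text{satisfies}\qquad E\Gamma\le C/r .
\end{equation}

\emph{Step 2: Marks and collisions.} Let $I$ have level $l>r$. We say that $j$ \emph{marks} $I$ if
\[
\|\Delta_j(I)\|>y_l,\qquad\text{or}\qquad l\le L/2\ \text{ and }\ \osc_IZ_j>R_j+l^{-2}.
\]
Marks made by different indices $j$ are independent. If $l\le L/2$, then $\sqrt n\le|I|\le n$, and $\osc_IZ_j$ is bounded by the oscillation over a fixed subinterval of $\{0,\dots,n\}$ with $|I|$ points. Hence \eqref{eq:vl} and (B) give, at every level $l>r$,
\begin{equation}\label{eq:marks}
\sum_jP(j\text{ marks }I)\le\frac{v_l}{y_l^2}+2K\,2^{-l}l^4\le C2^{-l}l^\beta .
\end{equation}

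A \emph{collision} consists of two distinct indices $j,j'$ and two intervals $I\supset I'$, of levels $l$ and $l'$ with $r<l\le l'\le2^{\kappa l}$, such that $j$ marks $I$ and $j'$ marks $I'$. For given $l$ and $l'$ there are at most $2^{l'}$ pairs $(I,I')$. By independence and \eqref{eq:marks}, the probability that there is a collision is at most
\begin{equation}\label{eq:collision}
C\sum_{l>r}\ \sum_{l\le l'\le2^{\kappa l}}2^{l'}\cdot2^{-l}l^\beta\cdot2^{-l'}(l')^\beta
\le C\sum_{l>r}2^{-l}l^\beta\,2^{\kappa(\beta+1)l}
\le C/r ,
\end{equation}
because $\kappa(\beta+1)=\frac12$.

\emph{Step 3: At most $\ls n$ summands are irregular at one point.} Assume that there is no collision. Fix $m<2^L$, and let $I_l$ be the interval of level $l$ that contains $m$. For each $j$ that marks one of $I_{r+1},\dots,I_L$, consider the lowest level at which it does so. If two distinct indices have lowest levels $l\le l'$, then $l'>2^{\kappa l}$. We can therefore list these indices as $j_1,\dots,j_k$, where possibly $k=0$, with lowest levels satisfying
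\[
r<l_1<\dots<l_k\le L,\qquad l_{i+1}>2^{\kappa l_i}.
\]
By \eqref{eq:r}, the numbers $t_i=\kappa l_i/2$ satisfy $t_1\ge2=T_1$ and $t_{i+1}\ge2^{t_i}$. For $k\ge1$ this gives $T_k\le t_k\le L\le n$, and hence
\begin{equation}\label{eq:k}
k\le\ls n .
\end{equation}
Moreover $l_{i+1}\ge2l_i$, so $l_i\le L/2$ for $i<k$.

For $l>r$, we have $\Delta_j(I_l)=\Delta_j'(I_l)$ unless $j=j_i$ and $l\ge l_i$ for some $i$. Telescoping gives
\[
Z(m)-Z(\min I_r)=\sum_{l=r+1}^LD(I_l)+\sum_{i=1}^k\sum_{l=l_i}^L\big(\Delta_{j_i}(I_l)-\Delta_{j_i}'(I_l)\big).
\]
The inner sum with index $i$ equals
\[
Z_{j_i}(m)-Z_{j_i}(\min I_{l_i-1})-\sum_{l=l_i}^L\Delta_{j_i}'(I_l).
\]
Since $\sum_{l\ge l_i}y_l\le l_i^{-2}$, its norm is at most $\osc_{I_{l_i-1}}Z_{j_i}+l_i^{-2}$.

For $i=1$ we bound this oscillation by $\sup_jM_j$. For $i\ge2$ put $l=l_{i-1}$. Then $r<l<l_i$ and $l\le L/2$. So $I_l$ contains $I_{l_i-1}$ and is not marked by $j_i$, and the oscillation is at most $R_{j_i}+l^{-2}$. The indices $j_i$ are distinct, and $\sum_il_i^{-2}\le1/r$. Together with \eqref{eq:k} this yields
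\begin{equation}\label{eq:fine}
\|Z(m)-Z(\min I_r)\|\le\sum_{l=r+1}^L\|D(I_l)\|+\Xi+\frac2r,
\end{equation}
where $\Xi=\sup_jM_j+\Top_{\ls n}(R_j:j\in J)$.

\emph{Step 4: Conclusion.} Two points with $|m-m'|\le2^{-r}n$ lie in the same interval or in adjacent intervals of level $r$. If $\Xi\le y_r$, then no increment of level $r$ is changed by the truncation, so $Z(\min I)-Z(\min I^-)=D(I)$ for all $I$ of level $r$. On the event that $\Xi\le y_r$ and there is no collision, \eqref{eq:fine} therefore gives
\[
\max_{|m-m'|\le2^{-r}n}\|Z(m)-Z(m')\|\le2\Gamma+2\Xi+\frac4r .
\]
By (C), $\Xi\to0$ in probability. If $r>16/\lambda$, then \eqref{eq:Gamma} and \eqref{eq:collision} imply
\[
\limsup_{n\to\infty}P\Big(\max_{|m-m'|\le2^{-r}n}\|Z(m)-Z(m')\|>\lambda\Big)
\le\frac Cr\Big(1+\frac1\lambda\Big).
\]
Letting $r\to\infty$ proves \eqref{eq:equi}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:top}]
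For $x\ge n^{1/4}$,
\[
E\|\e_0\|\mathbf 1\{\|\e_0\|>x\}=xP(\|\e_0\|>x)+\int_x^\infty P(\|\e_0\|>y)\,dy\le\frac{2\eta_n}x .
\]
The sum of the $k$ largest norms is at most $kx+\sum_{j\le n}\|\e_j\|\mathbf 1\{\|\e_j\|>x\}$. Its expectation is thus at most $kx+2n\eta_n/x$. Now take $x=\max\{n^{1/4},(n\eta_n/k)^{1/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:peaks}]
Pass to a subsequence such that, for all $s\ge1$,
\begin{equation}\label{eq:sparse}
\alpha_s\le\frac1{16\pi},\qquad\ls\ell_s\ge10,\qquad\frac{\ell_s}{\log_2\ell_s}>n_{s-1}.
\end{equation}
The \emph{tent} with integer centre $a$ and integer radius $w\ge1$ is the sequence $m\mapsto(1-|m-a|/w)_+$. Its \emph{base} is the interval $(a-w,a+w]$, and its values add up to $w$. We shall take $b_m=1+c_m$, where $c$ is a sum of small multiples of tents with disjoint bases and distinct dyadic radii.

\emph{Step 1: The tents.} Define powers of two by $\lambda_1=2$ and $\lambda_{i+1}=\lambda_i2^{2\lambda_i+2}$. Since $8\lambda_1=T_3$ and $8\lambda_{i+1}\le2^{3\lambda_i+5}\le2^{8\lambda_i}$, we have $\lambda_i\le T_{i+2}$ for all $i$.

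Fix $s$, and write $\ell,k,n,x,\alpha$ for the quantities of stage $s$. By \eqref{eq:sparse}, $k+3\le\ls\ell-2$, and hence $\lambda_{k+1}\le T_{k+3}<\log_2\ell$. The numbers $d_i=\ell/\lambda_i$, $1\le i\le k+1$, are therefore powers of two greater than $\ell/\log_2\ell$. For $1\le i\le k$, \emph{generation} $i$ consists of the tents with
\[
\text{centre }\ 3i\ell+\nu d_i\qquad\text{and radius }\ 2^{-\nu-1}d_i,\qquad\nu=0,\dots,2\lambda_i .
\]
Its centres form a grid of mesh $d_i$ on $[3i\ell,(3i+2)\ell]$. Its radii are distinct powers of two in $[2d_{i+1},d_i/2]$.

It follows that the tents of stage $s$ have disjoint bases contained in $(2\ell,n)$, and distinct radii in $(\ell/\log_2\ell,\ell/4]$. By \eqref{eq:sparse}, the bases remain disjoint and the radii remain distinct when all stages are taken together.

Let $(c_m)_{m\in\Z}$ be the sum of all the tents, those of stage $s$ being multiplied by $\alpha_s$. Put $u_0=1$ and $u_m=c_m-c_{m-1}$ for $m\ge1$. Then $b_m=1+c_m$ for $m\ge0$, which gives (b) and $b_0=b=1$. As the radii are distinct powers of two,
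\begin{equation}\label{eq:mass}
\sum_{m\le n}c_m^2\le\sum_{m\le n}c_m\le\ell/2 .
\end{equation}

\emph{Step 2: Uniform convergence.} The first differences of a tent of radius $w$ are supported on its base, and their absolute values add up to $2$. Their generating function vanishes at $z=1$. At $z=e^{i\theta}$ with $0<|\theta|\le\pi$, it has modulus
\[
\frac{2\sin^2(w\theta/2)}{w\,|\sin(\theta/2)|}\le2\pi\min\Big\{w|\theta|,\frac1{w|\theta|}\Big\}.
\]
The sum of the right side over distinct powers of two $w$ is at most $8\pi$.

A segment $\sum_{m=m_1}^{m_2}u_mz^m$ with $m_1>n_{s-1}$ involves complete tents and at most two incomplete ones, all of stage $s$ or later. On the unit circle it is therefore bounded by $(8\pi+4)\sup_{s'\ge s}\alpha_{s'}$. Hence $u\in\U$. Summing over complete tents gives $|\Phi-1|\le8\pi\sup_s\alpha_s\le\frac12$, which proves (a).

\emph{Step 3: Aligning the peaks.} We return to stage $s$ and consider the disjoint windows
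\[
J_i=\big(3(k-i)\ell,\;3(k-i)\ell+\ell\big],\qquad1\le i\le k .
\]
Let $\mathcal E=\{1\le j\le n:\e_j\ge x\}$. Call $J_i$ \emph{occupied} if it meets $\mathcal E$, and in that case let $j_i=\min(J_i\cap\mathcal E)$. We claim that there is a time $m^*\le n$, determined by $\mathcal E$, such that
\begin{equation}\label{eq:align}
c_{m^*-j_i}\ge\alpha/2\qquad\text{for every occupied window }J_i .
\end{equation}

We construct nested intervals $I_i=[m_i-d_{i+1},m_i+d_{i+1}]$, $0\le i\le k$. Take $m_0=(3k+\frac32)\ell$, so that $I_0=[(3k+1)\ell,(3k+2)\ell]$. Suppose that $I_{i-1}\subset I_0$ has been constructed. If $J_i$ is not occupied, put $m_i=m_{i-1}$. If it is occupied, then $m_{i-1}-j_i\in[3i\ell,(3i+2)\ell]$. We can then choose $m_i$ with $|m_i-m_{i-1}|\le d_i/2$ such that $m_i-j_i$ is a centre of generation $i$. In both cases $I_i\subset I_{i-1}$, because $d_{i+1}\le d_i/2$.

Put $m^*=m_k$. This point lies in every $I_i$. If $J_i$ is occupied, then $m^*-j_i$ is within $d_{i+1}$ of the centre of a tent whose radius is at least $2d_{i+1}$. This proves \eqref{eq:align}.

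\emph{Step 4: The partial sum at time $m^*$.} We have
\begin{equation}\label{eq:three}
S_{m^*}^+=\sum_{j=1}^{m^*}\e_j+\sum_{j\in\mathcal E}c_{m^*-j}\e_j+\sum_{1\le j\le n,\ j\notin\mathcal E}c_{m^*-j}\e_j .
\end{equation}
The first term is $O_P(\sqrt n)$ by Kolmogorov's maximal inequality.

Let $q=P(\e_0\ge x)\le2/\ell\le\frac12$ and $\sigma^2=E\e_0^2$. Given $\mathcal E$, the time $m^*$ is fixed, and the innovations in the third term are i.i.d.\ with the law of $\e_0$ conditioned on $\e_0<x$. Their second moment is at most $2\sigma^2$. Since $E\e_0=0$, the Cauchy--Schwarz inequality bounds the absolute value of their mean by $\sigma\sqrt q/(1-q)\le2\sigma\sqrt q$. By \eqref{eq:mass}, the conditional second moment of the third term is at most
\[
2\sigma^2\cdot\frac\ell2+4\sigma^2q\cdot\frac{\ell^2}4\le3\sigma^2\ell .
\]
This term is therefore $O_P(\sqrt n)$ as well.

The windows are occupied independently, each with probability $1-(1-q)^\ell\ge1-e^{-1}>\frac12$. As $k_s\to\infty$, at least $k/2$ of them are occupied with probability tending to one. All summands of the second term in \eqref{eq:three} are nonnegative. On this event, \eqref{eq:align} shows that the second term is at least $k\alpha x/4$. Since $n\le6k\ell$, condition \eqref{eq:peakhyp} gives
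\[
\frac{(k\alpha x)^2}n\ge\frac{k\alpha^2x^2}{6\ell}\longrightarrow\infty .
\]
This proves (c).
\end{proof}

\end{document}
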